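\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\title{\bf Order-Optimal Recovery of the Crossover Law from Designed Currents and a Voltage Cut-Off in a Disproportionation Redox Flow Battery Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to constant factors, how accurately the crossover law of a disproportionation redox flow battery can be recovered from a voltage with bounded error. The setting is the two-state model of Ascencio, Smith, Howey and Monroe with its Nernst output. Up to a model error $\bar\varepsilon$, the crossover flux is an unknown function of the cell state of charge with $m$ bounded derivatives. That state must stay in $[\delta,1-\delta]$, the available current exceeds the crossover, and $\delta$ and $\bar\varepsilon$ are small. For a normalised voltage error $\bar n$, the least worst-case error in the law is of order $r_*=\bar\varepsilon+\bar n\delta$. It is attained in time $O(r_*^{-1/m})$ by a design that reads only a cut-off comparator and also estimates both charge states to within $O(r_*)$. No deterministic design that reads the whole voltage signal recovers the law to a better order, and none reaches this order faster, beyond a constant factor, when $\bar\varepsilon/\bar n$ is small. In contrast, self-discharge leaves an error of order at least $\bar n$. Any number of constant-current sweeps, with speed bounded away from zero, leaves an error of order at least $\min\{\bar n,\ln^{-4m}(1/(\bar n\delta))\}$.
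\end{abstract}

\section{Introduction}
Crossover through the separator of a redox flow battery is usually inferred from the terminal voltage. Kalman filters and sliding-mode observers have been designed for lumped models of these batteries \cite{Yu,Clemente,Review}. For disproportionation redox flow batteries (DRFBs), Ascencio, Smith, Howey and Monroe \cite{ASHM} treat the crossover flux as an unknown function of the states. They invert the Nernst equation, assuming small voltage errors, and design an observer whose error approaches a residual set. In the companion design \cite{ASMH}, a bounded measurement error enters the radius of that set. Neither work asks how small the residual can be made by any observer and any experiment.

Experimentalists reduce their dependence on the voltage by counting charge between cut-offs \cite{Dahn}, and they pause the cycling at chosen states of charge to resolve loss rates \cite{Goulet}. On the theoretical side, bounded-error identification of Lipschitz dynamics \cite{Milanese}, identification of parametric models with binary sensors \cite{Wang} and the duration of worst-case identification of linear systems \cite{Dahleh} have all been studied. These results do not cover an unknown function of a state that is measured accurately only at the ends of its range. No matching bounds for that problem appear to have been published.

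This paper supplies such bounds for the model of \cite{ASHM}, when the crossover law depends on the cell state of charge, has $m$ bounded derivatives and is weaker than the available current. Let $\bar n$ be the normalised voltage error, $\bar\varepsilon$ a small model error and $\delta$ the small state of charge at the cut-off. Theorem \ref{t_up} constructs a current schedule and an observer whose errors at time $t$ are $O(\bar\varepsilon+\bar n\delta+(1+t)^{-m})$. The voltage is never inverted, and the Lipschitz constant of the law need not be small. Since $\delta$ decreases exponentially with the depth of the voltage cut-off, so does the effect of the voltage error. Theorem \ref{t_low} shows that this residual is optimal in order for the law among deterministic designs, as is the time taken to reach it when $\bar\varepsilon/\bar n$ is small. Property \ref{p_open} and Theorem \ref{t_cc} show that the two kinds of operation used in \cite{ASHM}, self-discharge and constant-current cycling, cannot achieve this dependence on $\delta$ with any observer.

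The construction combines the pauses of \cite{Goulet} with iterative learning of a feedforward input \cite{Arimoto} and with layer stripping, as used in inverse scattering \cite{Bruckstein}. The lower bounds use entropy counting \cite{KT}. The proof of Theorem \ref{t_cc} adapts Mandache's instability argument \cite{Mandache}.

\subsection{Notation}
The symbol $\|\cdot\|$ denotes the maximum norm on $\mathbb{R}^2$ and its induced matrix norm. Also, $(x)_+=\max\{x,0\}$ and $N(x)=\ln(x/(1-x))$. Positive constants $c$, $C$, and those implicit in $O(\cdot)$, may change between occurrences. Unless stated otherwise, they depend only on the fixed data $\nu,q_m,q_M,U,\bar f,\lambda,m,\bar z,n_0$ introduced below. They never depend on $\delta$, $\bar n$, $\bar\varepsilon$ or time.

\section{Modeling DRFBs with Voltage Errors}

\subsection{Lumped Parameter Model}
Let $V_{\rm res}$ be the reservoir volume, $V_e<V_{\rm res}$ the pore volume of a half-cell, $c_0$ the initial concentration, $Q$ the flow rate, $I$ the discharge current, $Q_x$ the crossover flux and $\mathcal F$ Faraday's constant. The isothermal model of \cite{ASHM} is
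\begin{align*}
\frac{d\,SOC}{dt}&=-\frac{Q_x+I/\mathcal F}{c_0V_{\rm res}}, &
\frac{d\,SOC_{\rm cell}}{dt}&=\frac{Q}{V_e}(SOC-SOC_{\rm cell})-\frac{Q_x+I/\mathcal F}{c_0V_e}.
\end{align*}
Put $\nu=V_e/V_{\rm res}$, $q=Q/V_e$, $u=-I/(\mathcal Fc_0V_e)$ and $z=SOC_{\rm cell}$. Define the reservoir state $w$ by $SOC=\nu z+(1-\nu)w$. As in the experiment of \cite{ASHM}, the crossover is modelled through $z$. Writing $Q_x/(c_0V_e)=f(z)+\varepsilon(t)$ gives
\begin{align}
\label{model}
\dot z&=(1-\nu)q\,(w-z)+u-f(z)-\varepsilon, & \dot w&=\nu q\,(z-w).
\end{align}
Thus $w$ is a weighted average of its initial value and the past values of $z$.

Subtract the equilibrium potential and any known function of the current from the voltage, and divide by $2\mathcal{RT}/\mathcal F$, where $\mathcal R$ is the gas constant and $\mathcal T$ the temperature. The Nernst equation becomes
\begin{align}
\label{out}
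y(t)=N(z(t))+n(t),
\end{align}
where $n$ collects sensor errors and unmodelled overpotentials.

\begin{condition}
\label{c_f}
The unknown law $f:[0,1]\to[0,\bar f]$ has a Lipschitz derivative of order $m-1$, and $|f^{(j)}|\le\lambda$ almost everywhere for $1\le j\le m$. The integer $m\ge1$ and the bounds $\bar f,\lambda>0$ are known.
\end{condition}

\begin{condition}
\label{c_u}
The inputs are measurable, with $0<q_m\le q\le q_M$ and $|u|\le U$, where $U>\bar f$.
\end{condition}

\begin{condition}
\label{c_n}
The errors are measurable and satisfy $|\varepsilon(t)|\le\bar\varepsilon$ and $|n(t)|\le\bar n$ for all $t$. The bounds are known, and $0<\bar n\le n_0$ for an arbitrary fixed $n_0$. The initial state is unknown and lies in $[\delta,1-\delta]^2$. The numbers $\delta>0$ and $\bar\varepsilon\ge0$ are below a sufficiently small constant.
\end{condition}

These conditions are assumed throughout. The two scales of the problem are
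\begin{align*}
\eta=\bar n\delta, \qquad r_*=\bar\varepsilon+\eta .
\end{align*}

\subsection{Protocols and Observers}
\begin{definition}
A \emph{scenario} is an admissible choice of $f$, $\varepsilon$, $n$ and the initial state. A \emph{protocol} is a deterministic rule acting at instants $0=t_0<t_1<\cdots$ that tend to infinity. At $t_i$ it uses the record $y|_{[0,t_i]}$ to choose $t_{i+1}$ and the input waveforms on $[t_i,t_{i+1})$. It is \emph{safe} if $\delta\le z(t)\le1-\delta$ for all $t$ in every scenario. An \emph{observer} is any deterministic rule that forms estimates at time $t$ from $y|_{[0,t]}$.
\end{definition}

If $U<\bar f$, the law $f\equiv\bar f$ empties the battery and no safe protocol exists. The inequality $U>\bar f$ is therefore necessary, apart from the case of equality.

Fix $\bar z\in[1/2,1)$. For a protocol and an observer, $E_f(t)$ denotes the supremum over all scenarios of the uniform error on $[\delta,\bar z]$ of the law estimated at time $t$. Likewise, $E_z(t)$ denotes the worst-case error in the pair $(SOC,SOC_{\rm cell})$, and $E_x(t)$ the worst-case error in the scaled flux $f(z(t))+\varepsilon(t)$.

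\section{Observer Design}
The design alternates two operations. A \emph{reset} holds the cell at the cut-off and determines both states. A \emph{test} takes the cell to a chosen state of charge in open loop, holds it there with a trial current, and brings it back. Whether the cut-off returns early or late shows whether the trial current was too small or too large.

\subsection{Estimation Error}
The difference $\Delta=(\Delta_z,\Delta_w)$ of two trajectories with the same flow obeys
\begin{align}
\label{err}
\dot\Delta_z&=(1-\nu)q(\Delta_w-\Delta_z)-\alpha(t)\Delta_z+g(t), & \dot\Delta_w&=\nu q(\Delta_z-\Delta_w).
\end{align}
Here $\alpha$ is a difference quotient of one of the two laws, so $|\alpha|\le\lambda$, and $g$ collects the remaining terms. Let $\Phi(t,t')$ be the transition matrix, for $t\ge t'$.

\begin{lemma}
\label{l_err}
(a) $\|\Phi(t,t')\|\le e^{\lambda(t-t')}$ and $\Phi_{zz}(t,t')\ge\nu e^{-\lambda(t-t')}$.

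(b) If $\alpha\ge\alpha_0>0$, then $\|\Phi(t,t')\|\le\min\{1,Ce^{-c(t-t')}\}$, with constants depending also on $\alpha_0$. In particular, $\Delta(0)=0$ implies $\|\Delta(t)\|\le C\sup|g|$.
\end{lemma}

\begin{proof}
The system matrix $A$ has nonnegative off-diagonal entries, so $\Phi\ge0$ entrywise. Its row sums are at most $\lambda$, and at most $0$ in case (b). This gives the bounds $e^{\lambda(t-t')}$ and $1$.

Let $A^0$ and $\Phi^0$ correspond to $\alpha=0$. Since $A\ge A^0-\lambda I_2$ entrywise, $\Phi\ge e^{-\lambda(t-t')}\Phi^0$. Direct solution gives $\Phi^0_{zz}=\nu+(1-\nu)\exp(-\int_{t'}^tq)\ge\nu$.

In case (b), the vector $v=(1-\kappa,1)^\top$ satisfies $Av\le-cv$ for a small constant $\kappa>0$. Hence $\Phi v\le e^{-c(t-t')}v$, which gives the exponential bound.
\end{proof}

\subsection{Reset at the Cut-Off}
In the rest of this section the flow is fixed at $q=q_m$. Put $z_*=(\delta+\eta)e^{\bar n}$. The comparator reads \emph{high} if $y\ge N(z_*)$, and \emph{low} otherwise. Since $N(x)-\ln x$ is increasing,
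\begin{align}
\label{comp}
\text{high}\ \Rightarrow\ z\ge z_*e^{-\bar n}=\delta+\eta, \qquad
\text{low}\ \Rightarrow\ z\le z_*e^{\bar n}\le\delta+B\eta,
\end{align}
where $B=\sup_{0<x\le n_0}((1+x)e^{2x}-1)/x$. In particular $\delta+\eta\le z_*\le\delta+B\eta$. The design uses the voltage only through \eqref{comp}.

On the unit square, $S=q_M+3U$ bounds $|\dot z|$ and $|\dot w|$. While the comparator is in use, it is read at intervals of at most $\eta/S$, so $z$ moves by at most $\eta$ between readings. Put $z_+=\delta+(B+1)\eta$, which is at most $1/4$ by Condition \ref{c_n}. Fix a constant speed $s>0$ with
\begin{align}
\label{speed}
s/\nu\le(U-\bar f)/2, \qquad s/(\nu q)\le1/4.
\end{align}
A reset starts with a reading. It applies $u=U$ after each low reading and $u=-U$ after each high reading.

\begin{lemma}
\label{l_reset}
There are constants $T_r$ and $C_1$ with the following properties. A reset of duration $T_r$, started anywhere in $[\delta,1-\delta]^2$, keeps $z$ and $w$ between $\delta$ and $\max\{z(0),w(0),z_+\}$. The applied current determines numbers $\hat f_*$ and $\hat w_*$ such that, at the end of the reset,
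\begin{align*}
\max\{|z-z_*|,\ |w-\hat w_*|,\ |f(z_*)-\hat f_*|\}\le C_1r_*, \qquad |\hat w_*-z_*|\le s/(\nu q).
\end{align*}
\end{lemma}

\begin{proof}
After a high reading, $z\ge\delta$ until the next reading. After a low reading, $z\le z_+$ and $\dot z\ge U-\bar f-\bar\varepsilon-qz_+>0$ until the next reading. Hence $z,w\ge\delta$ throughout. Whenever $z>z_+$, the input is $u=-U$, so
\begin{align}
\label{down}
\dot z\le(1-\nu)q(w-z)-U/2.
\end{align}
It follows that $\max\{z,w,z_+\}$ does not increase.

Let $V=\nu(z-z_+)_++(1-\nu)(w-z_+)_+\le1$. Almost everywhere, $\dot V\le-\nu U/2$ when $z>z_+$, and $\dot V\le-\nu qV$ when $z\le z_+$. Thus $V\le e^{-ct}$. From some constant time onwards,
\begin{align}
\label{wsmall}
w-z_+\le\min\{U/(4q),\ s/(2\nu q)\}.
\end{align}
By \eqref{down}, $\dot z\le-U/4$ then holds whenever $z>z_+$. There is therefore a constant $T_0$ after which \eqref{wsmall} and $\delta\le z\le z_+$ both hold.

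Take $T_r=T_0+2$ and put $W=w(T_0)-z_*$. For $0\le t\le2$ one has $z(T_0+t)=z_*+O(\eta)$, and hence $w(T_0+t)=z_*+We^{-\nu qt}+O(\eta)$. Integration of the first equation in \eqref{model} yields
\begin{align*}
\int_{T_0+i}^{T_0+i+1}u\,dt=f(z_*)-\frac{1-\nu}{\nu}(1-e^{-\nu q})e^{-i\nu q}\,W+O(r_*), \qquad i=0,1.
\end{align*}
This is a fixed invertible linear system for $(f(z_*),W)$. Solving it without the error terms gives $(\hat f_*,\hat W)$, accurate to $O(r_*)$. Set $\hat w_*=z_*+\hat We^{-2\nu q}$. The last claim follows from \eqref{wsmall}, $w\ge\delta$ and the smallness of $r_*$.
\end{proof}

\subsection{Testing One Value of the Crossover Law}
A test starts at the end of a reset. It uses a point $x\in(z_*,\bar z]$, a trial value $p$ and a provisional law $\hat f$.

The reference $z_r$ rises from $z_*$ to $x$ at speed $s$, is held at $x$ for a time $\tau\le1$, and falls to $z_*$ at speed $s$. This takes at most $T_e=2/s+1$. Let $\dot w_r=\nu q(z_r-w_r)$ with $w_r(0)=\hat w_*$, and apply
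\begin{align}
\label{ff}
u=\dot z_r-(1-\nu)q(w_r-z_r)+\varphi, \qquad
\varphi=\begin{cases}p&\text{during the hold},\\ \hat f(z_r)&\text{otherwise}.\end{cases}
\end{align}
The comparator is used only during the fall, including its first and last instants. The test stops at the first low reading, with outcome \emph{early}. If every reading is high, the outcome is \emph{late}.

\begin{lemma}
\label{l_test}
For each $\gamma\in(0,1)$ there are constants $\tau,\ell_0\in(0,1]$ and $C_2$, which may depend on $\gamma$, with the following property. Suppose that $0<\ell\le\ell_0$ and that a number $\beta$ satisfies
\begin{gather*}
C_2r_*/\ell\le\beta\le2\lambda\ell, \qquad x-z_*\ge\frac{\beta}{4\lambda m}, \qquad |p-f(x)|\le2\beta,\\
\sup_{[z_*,x]}|\hat f-f|\le\beta, \qquad \int_{z_*}^x|\hat f-f|\le2\ell\beta.
\end{gather*}
Then $|u|\le U$ and $\delta\le z,w\le\bar z+\beta\le1-\delta$ during the test. Moreover,
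\begin{align*}
\text{early}\ \Rightarrow\ p\le f(x)+\gamma\beta, \qquad \text{late}\ \Rightarrow\ p\ge f(x)-\gamma\beta.
\end{align*}
\end{lemma}

\begin{proof}
Put $M=e^{\lambda T_e}/\nu$, $C_2=s\max\{C_1+T_e,B\}$ and $C_3=2q+\lambda+3$. Choose
\begin{align*}
\tau=\min\Big\{\frac1{4M},\frac1{8\lambda mC_3}\Big\}, \qquad
6M^2\ell_0\le\gamma s\tau, \qquad
2\lambda\ell_0\le\min\Big\{\frac{s}{2C_3},\frac{U-\bar f}{4},\frac{1-\bar z}{2}\Big\}.
\end{align*}

\emph{Input bound.} The inequality $|w_r-z_r|\le s/(\nu q)$ holds initially and persists, since $|\dot z_r|\le s$. Hence $|u|\le s/\nu+\bar f+2\beta\le U$. By \eqref{speed}, also $z_r,w_r\le\bar z$.

\emph{Tracking error.} As long as $z\in[0,1]$, the error $\Delta=(z-z_r,w-w_r)$ obeys \eqref{err} with $g=\varphi-f(z_r)-\varepsilon$. The choice of $C_2$ gives
\begin{align*}
\|\Delta(0)\|+T_e\bar\varepsilon\le\ell\beta/s, \qquad B\eta\le\ell\beta/s.
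\end{align*}
The rise and fall together contribute at most $4\ell\beta/s$ to $\int|\varphi-f(z_r)|\,dt$. If $H$ is the hold interval, Lemma \ref{l_err}(a) yields
\begin{align}
\label{signal}
\Big|\Delta_z(t)-(p-f(x))\int_{H\cap[0,t]}\Phi_{zz}(t,t')\,dt'\Big|\le\frac{5M\ell\beta}{s}.
\end{align}
It also yields $\|\Delta\|\le M\beta(2\tau+5\ell/s)\le\beta$. Since $|g|\le3\beta$, it follows that $|\dot\Delta_z|\le C_3\beta\le s/2$.

\emph{Safety.} The bound on $\Delta$ gives $z,w\le\bar z+\beta\le(1+\bar z)/2\le1-\delta$. During the rise $\dot z\ge s/2$, so the hold begins with $z\ge\delta+\beta/(8\lambda m)$. During the hold $z$ changes by at most $C_3\beta\tau\le\beta/(8\lambda m)$. During the fall the test continues only after high readings. Thus $z\ge\delta$, and so $w\ge\delta$. In particular $z$ cannot leave $[0,1]$, and the estimates hold for the whole test.

\emph{Outcome.} A low reading occurs at a time when $z_r\ge z_*$, and then \eqref{comp} gives $\Delta_z\le B\eta$. A high reading at the last instant, when $z_r=z_*$, gives $\Delta_z\ge-B\eta$. At either time the integral in \eqref{signal} is at least $\tau/M$, by Lemma \ref{l_err}(a). Both implications follow from
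\begin{align*}
\frac M\tau\Big(B\eta+\frac{5M\ell\beta}{s}\Big)\le\frac{6M^2\ell\beta}{s\tau}\le\gamma\beta.
\end{align*}
\end{proof}

\subsection{Convergence}
The gain from $p-f(x)$ to the outcome is unknown, but only its sign and a lower bound were needed. The remaining difficulty is that a test at $x$ passes through all lower states of charge, where the law is also uncertain. This is handled by dividing the range into thin layers and keeping the error bound of each layer at half that of the layer above.

\begin{theorem}
\label{t_up}
Under Conditions \ref{c_f}--\ref{c_n}, there are a safe protocol and an observer, both using the voltage only through the comparator, such that for all $t\ge0$
\begin{align*}
E_f(t)+E_z(t)+E_x(t)\le C\big(\bar\varepsilon+\bar n\delta+(1+t)^{-m}\big).
\end{align*}
\end{theorem}

\begin{proof}
Let $\Lambda$ be the Lebesgue constant on $[0,1]$ for polynomial interpolation at $1/m,2/m,\dots,1$. Apply Lemma \ref{l_test} with $\gamma=1/\lceil8\Lambda\rceil$. Divide $[z_*,\bar z]$ into $K=\lceil1/\ell_0\rceil$ layers of equal length $\ell$, so that $1/(4K)\le\ell\le\ell_0$. Number them upwards, and assign each common endpoint to the lower layer. Put
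\begin{align*}
\beta_{ij}=2\lambda\ell\,2^{i-j}.
\end{align*}
Let $J$ be the largest integer with $\beta_{1J}\ge C_2r_*/\ell$. Then $2^{-J}=O(r_*)$, and $J\ge K$ because $r_*$ is small.

The protocol consists of an initial reset, stages $j=1,\dots,J$, and then resets repeated indefinitely. It maintains the following invariant at the start of stage $j$:
\begin{align}
\label{inv}
|\hat f-f|\le\beta_{ij}\ \text{ on layer } i, \qquad 1\le i\le\min\{j,K\}.
\end{align}
For $j=1$, take $\hat f=\hat f_*$ on the first layer. The error is at most $C_1r_*+\lambda\ell\le\beta_{11}$.

\emph{Stage $j$.} Divide each layer $i\le\min\{j,K\}$ into $\lceil2^{j/m}\rceil$ equal subintervals, of length $h$. In each one, place nodes at distances $h/m,2h/m,\dots,h$ from its left end. At each node $x$, with $\beta=\beta_{ij}$, test all the values
\begin{align*}
p=\hat f(x)+k\gamma\beta, \qquad k\in\mathbb Z,\quad |k|\le1/\gamma.
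\end{align*}
Each test is followed by a reset. The function $\hat f$ is not changed until the stage ends.

The hypotheses of Lemma \ref{l_test} hold. Indeed, $\beta_{1J}\le\beta\le2\lambda\ell$. The bounds on $p$ and on $\hat f-f$ follow from \eqref{inv} and $\sum_{i'\le i}\beta_{i'j}\le2\beta$. In the first layer, $x-z_*\ge h/m\ge\ell2^{-j}/m=\beta/(4\lambda m)$. In the other layers, $x-z_*\ge\ell\ge\beta/(2\lambda)$. Lemmas \ref{l_reset} and \ref{l_test} therefore show that the stage is safe.

\emph{Update.} Let $p_x$ be the largest trial value at $x$ with outcome early, or the smallest trial value if there is none. Then $p_x\le f(x)+\gamma\beta$. Either $p_x$ is the largest trial value, which is at least $f(x)$, or $p_x+\gamma\beta$ had outcome late. In both cases $|p_x-f(x)|\le2\gamma\beta$.

On each subinterval, replace $\hat f$ by the polynomial of degree at most $m-1$ interpolating the values $p_x$. Since $h^m\le\ell2^{-j}$, the new error is at most
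\begin{align*}
2\gamma\beta\Lambda+\lambda h^m\le\beta/4+\beta_{1j}/4\le\beta_{i,j+1}.
\end{align*}
If $j<K$, extend $\hat f$ to layer $j+1$ by its value at the top of layer $j$. The error there is at most $\beta_{j,j+1}+\lambda\ell=\beta_{j+1,j+1}$. This proves \eqref{inv} for $j+1$.

\emph{Duration.} Stage $j$ contains $O(2^{j/m})$ tests and resets, each of bounded duration. It therefore ends by time $O(2^{j/m})$. If exactly $j$ stages are complete at time $t$, then
\begin{align}
\label{rate}
2^{-j}\le C\big(r_*+(1+t)^{-m}\big).
\end{align}

\emph{Estimates.} While $j<K$, the time is bounded and the observer may return zero. For $j\ge K$, put $\beta'=\beta_{K,j+1}=O(2^{-j})$ and return the law
\begin{align*}
\check f(x)=\inf_{x'\in[z_*,\bar z]}\{\hat f(x')+\lambda|x-x'|\}.
\end{align*}
This function is $\lambda$-Lipschitz on $\mathbb R$. On $[0,1]$ it satisfies $|\check f(x)-f(x)|\le\beta'+2\lambda\operatorname{dist}(x,[z_*,\bar z])$. Its error is thus $O(\beta'+\eta)$ on $[\delta,\bar z+\beta']$, and $z$ has stayed in that interval since the last completed reset.

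To estimate the states, integrate \eqref{model} with the law $\check f$, the applied inputs and $\varepsilon=0$, restarting from $(z_*,\hat w_*)$ at the end of each reset. Restarts are a bounded time apart, so Lemma \ref{l_err}(a) bounds the state error by $O(\beta'+r_*)$. Evaluating $\check f$ at the estimate of $z$ gives the flux to the same order. The result follows from \eqref{rate}.
\end{proof}

\section{Limits for Every Design}
\label{s_low}
The protocols and observers in this section may use the whole record $y$ and may vary the flow.

The closed-loop trajectories of a safe protocol do not change if $N$ is continued by constants outside $[\delta,1-\delta]$. This convention is adopted for safe protocols, and the laws below are continued affinely to $\mathbb R$. The function $N$ is then $2/\delta$-Lipschitz, so
\begin{align}
\label{hide}
|z-z'|\le\eta/2\quad\Rightarrow\quad|N(z)-N(z')|\le\bar n.
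\end{align}
Suppose that a trajectory with admissible law, model error and initial state is driven by the inputs computed from a record $y$. If $|y-N(z)|\le\bar n$ on $[0,T]$, then the trajectory belongs to a scenario that produces this record on $[0,T]$.

Put $a=\min\{\lambda,\bar f\}/2$. Fix a smooth $\psi$ supported in $(0,1)$, with $0\le\psi\le1=\max\psi$. For an interval $[x_0,x_0+h_0]\subset[\delta,\bar z]$, an integer $P\ge1$ and $\rho>0$, define
\begin{align}
\label{pack}
f_\omega(x)=ax+3\rho\sum_{i=1}^P\omega_i\,\psi\Big(\frac{P(x-x_0)}{h_0}-i+1\Big), \qquad \omega\in\{0,1\}^P.
\end{align}
If $\rho P^m\le ch_0^m$, then the added term and its first $m$ derivatives are bounded by $a/2$. These laws then satisfy Condition \ref{c_f}, vanish at zero and have $f_\omega'\ge a/2$. Any two of them are at uniform distance $3\rho$.

\begin{theorem}
\label{t_low}
Under Conditions \ref{c_f}--\ref{c_n}, every safe protocol and every observer satisfy the following.

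(a) For all $t\ge0$, $E_f(t)\ge cr_*$ and $E_z(t)\ge\eta/4$.

(b) If $E_f(T)\le\rho\le c\bar n$, then
\begin{align*}
T\ge\frac{c\,\rho^{-1/m}}{\ln(2+\rho/r_*)}.
\end{align*}
\end{theorem}

\begin{proof}
(a) Run the protocol with $f(x)=a(1+x)/2$, initial state $(1/2,1/2)$ and $n=\varepsilon=0$. The shifted trajectory $(z+\eta/2,w+\eta/2)$ solves \eqref{model} with the same inputs, the admissible law $f-a\eta/4-\bar\varepsilon$ and $\varepsilon\equiv\bar\varepsilon$. By \eqref{hide} it can produce the same record. The two laws differ by $a\eta/4+\bar\varepsilon$, and both charge states differ by $\eta/2$. Any estimate has at least half of the corresponding difference as its error in one of the two scenarios.

(b) By (a), $r_*\le C\rho$. Use \eqref{pack} on $[1/3,1/2]$ with $P=\lfloor c\rho^{-1/m}\rfloor\ge1$, and start all $2^P$ candidate trajectories at $(1/2,1/2)$. A record is now built forwards in time, together with a shrinking set of surviving candidates. At each time the record is $y=N(z^{\omega})$, where $\omega$ is the first survivor in a fixed ordering. Call this survivor the leader. All candidates receive the inputs that the protocol computes from this record.

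Let $(z^0,w^0)$ be the trajectory with law $ax$, no model error, and the same inputs and initial state. It is bounded by $\max\{1,U/a\}$, so $|\dot z^0|$ is bounded by a constant $S'$. By Lemma \ref{l_err}(b), every candidate with admissible model error stays within $C(3\rho+\bar\varepsilon)$ of this trajectory. Call that bound $\rho'$, so that $\rho'=O(\rho)$. The hypothesis on $\rho$ allows $\rho'\le\min\{1/32,\bar n/68\}$. Since $N'\le34$ on $[1/32,31/32]$,
\begin{align}
\label{middle}
z^0(t)\in[1/16,15/16]\quad\Rightarrow\quad |y(t)-N(z^\omega(t))|\le\bar n\ \text{ for every survivor }\omega.
\end{align}

A \emph{visit} begins when $z^0$ is in $[1/4,3/4]$ and ends when $z^0$ next reaches $1/8$ or $7/8$. At most $8S'T$ visits end by time $T$. During visits, \eqref{middle} applies. Between visits all survivors lie outside $[1/3,1/2]$, where their laws agree.

At the end of each visit, partition the state plane into squares of side $d$, and retain only the survivors in a most populated square. The side $d$ and the model errors are chosen according to two cases.

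\emph{Case $\eta\ge\bar\varepsilon$.} Take $d=\eta/2$ and no model errors. By Lemma \ref{l_err}(b), distances between survivors do not increase before the next visit. By \eqref{hide}, all survivors remain consistent with the record.

\emph{Case $\bar\varepsilon>\eta$.} Take $d=c\bar\varepsilon$, and measure time from the end of the visit. On $[0,t_*]$, with $t_*=1/(32S')$, statement \eqref{middle} still applies and no new visit begins. Give the leader zero model error. For each other survivor, prescribe its difference from the leader by
\begin{align*}
\Delta_z(t)=\Delta_z(0)(1-t/t_*)+\sigma t(t_*-t).
\end{align*}
By the second equation in \eqref{err}, $\Delta_w(t_*)$ is affine in $\sigma$, with slope at least $c$ because $q_m\le q\le q_M$. Some $\sigma=O(d)$ therefore gives $\Delta(t_*)=0$. The first equation in \eqref{model} defines the model error that realises this path. It is $O(d)$, and hence at most $\bar\varepsilon$ if the constant in $d$ is small. The record and inputs on $[0,t_*]$ are determined by the leader, so $\sigma$ can be chosen after they are known. Outside these intervals the model errors are zero, and all survivors coincide from $t_*$ until the next visit.

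In both cases $d\ge cr_*$, so at most $(2+C\rho/r_*)^2$ squares are occupied at each selection. At least
\begin{align*}
2^P(2+C\rho/r_*)^{-16S'T}
\end{align*}
laws thus produce the same record on $[0,T]$. This number is at most one, since no estimate is within $\rho$ of two of the laws. Taking logarithms proves (b).
\end{proof}

Theorem \ref{t_up} reaches $E_f\le2Cr_*$ by time $r_*^{-1/m}$, where $C$ is its constant. If $\delta$ and $\bar\varepsilon/\bar n$ are small, part (b) applies with $\rho=2Cr_*$. Every safe design then needs time at least $cr_*^{-1/m}$ to reach that accuracy.

\section{Limits of the Standard Experiments}

\subsection{Self-Discharge}
At open circuit no safety requirement is imposed, and $N$ is the original function on $(0,1)$. The battery may therefore approach $z=0$, where the voltage is most informative.

\begin{property}
\label{p_open}
If $u\equiv0$, then $E_f(t)\ge c\bar n$ for all $t$, for every rule choosing the flow and every observer. This holds even when $\bar\varepsilon=0$.
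\end{property}

\begin{proof}
Take $f(x)=ax^2/2$, initial state $(1/2,1/2)$ and $n=\varepsilon=0$, so that $0<z\le1/2$. With $\kappa=1-\min\{\bar n,1\}/4$, the pair $(\kappa z,\kappa w)$ solves \eqref{model} for the admissible law $f/\kappa$ and the same flow. Moreover,
\begin{align*}
0\le N(z)-N(\kappa z)\le\ln(1/\kappa)+1-\kappa\le\bar n.
\end{align*}
Both scenarios can thus produce the same record. Their laws differ by at least $c\bar n$ at $x=1/2$.
\end{proof}

\subsection{Constant-Current Cycling}
\begin{definition}
Let $\mathcal W\subset[\delta,\bar z]$ be a closed interval of positive length, and let $s_0>0$. A safe protocol \emph{sweeps} $\mathcal W$ at speed $s_0$ if the following holds from some fixed admissible initial state with $z(0)\notin\mathcal W$. For $n=\varepsilon=0$ and every increasing admissible law with $f(0)=0$, the inputs are constant and $|\dot z|\ge s_0$ throughout each time interval that $z$ spends in $\mathcal W$.
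\end{definition}

The current and flow may be chosen afresh for each passage, using all earlier data. Outside $\mathcal W$ the protocol is unrestricted, so constant-voltage holds and resets are allowed.

As an example, consider cycling from $z=w$ with fixed $q$ and fixed $|u|$. The difference $D=z-w$ obeys $\dot D=-qD+u-f(z)$, so $-(|u|+\bar f)\le qD\le|u|$. Consequently $|\dot z|\ge\nu|u|-\bar f$. If this bound is positive, safe cycling of this kind sweeps every interval that avoids the initial state and the reversals.

\begin{theorem}
\label{t_cc}
Under Conditions \ref{c_f}--\ref{c_n}, suppose that a safe protocol sweeps $\mathcal W$ at speed $s_0$. Then every observer satisfies, for all $t\ge0$ and even when $\bar\varepsilon=0$,
\begin{align*}
E_f(t)\ge c\min\big\{\bar n,\ \ln^{-4m}(1/\eta)\big\},
\end{align*}
where $c$ depends also on $\mathcal W$ and $s_0$.
\end{theorem}

\begin{proof}
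All constants in this proof may depend on $\mathcal W$ and $s_0$. Use the laws \eqref{pack} on an interval $\mathcal W'=[x_0,x_0+h_0]$ in the interior of $\mathcal W$, whose length is a small constant.

\emph{Passage maps.} A passage through $\mathcal W'$ is specified by its direction and by $\pi=(u,q,w_{\rm in})$, where $w_{\rm in}$ is the value of $w$ at entry. With $x=z$ as independent variable,
\begin{align}
\label{pass}
\frac{dt}{dx}=\frac1G, \qquad \frac{dw}{dx}=\frac{\nu q(x-w)}{G}, \qquad G=(1-\nu)q(w-x)+u-f_\omega(x).
\end{align}
For each direction, let $\mathcal P_\pm$ be the compact set of $\pi\in[-U,U]\times[q_m,q_M]\times[0,1]$ with $\pm G\ge s_0$ at entry. These sets do not depend on $\omega$, $P$ or $\rho$, because $f_\omega(x)=ax$ at the ends of $\mathcal W'$.

Let $\pi$ range over a complex polydisc of radius $r$ centred in $\mathcal P_\pm$, and let $|w-w_{\rm in}|\le r$ and $x\in\mathcal W'$. Then $G$ differs from its entry value at the centre by $O(r+h_0)$. Choose the constant $r$, and then $h_0$, small enough that this difference is at most $s_0/2$ and that Picard iteration for \eqref{pass} is a contraction in the ball $|w-w_{\rm in}|\le r$. The iterates are holomorphic in $\pi$. Hence the map $\Pi_\omega$, which sends $\pi$ to the duration and exit value of $w$, is holomorphic on the polydisc. It is bounded there uniformly in $\omega$, $P$ and $\rho$.

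\emph{Counting.} A fixed number of the concentric polydiscs of radius $r/2$ cover $\mathcal P_+$ and $\mathcal P_-$. Let $0<\zeta\le1/3$. By Cauchy's estimates, the Taylor polynomial of total degree $k=O(\ln(1/\zeta))$ approximates $\Pi_\omega$ within $\zeta/4$ on each of them. In variables scaled by $r$, this polynomial has $O(k^3)$ bounded coefficients. Round them to a grid of mesh $c\zeta/k^3$.

There are at most $\exp(C\ln^4(1/\zeta))$ resulting lists of coefficients, and two laws with the same list have passage maps within $\zeta$ of each other. Choose $P=\lceil C'\ln^4(1/\zeta)\rceil$ so that $2^P$ exceeds the number of lists, and take $\rho=c\min\{\bar n,P^{-m}\}$. Then some $\omega\ne\omega'$ satisfy
\begin{align}
\label{close}
\|\Pi_\omega-\Pi_{\omega'}\|\le\zeta\quad\text{on }\mathcal P_+\text{ and on }\mathcal P_-.
\end{align}

\emph{Comparison for all time.} Run the protocol with the law $f_\omega$ and no errors, obtaining $X=(z,w)$. Let $X'$ be the trajectory for $f_{\omega'}$ with the same inputs and initial state. Each entry of $z$ into $\mathcal W'$ starts a complete monotone passage. The exit times $T_1<T_2<\cdots$ are at least $h_0/S$ apart.

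Let $X_i$ be the trajectory for $f_{\omega'}$ that starts from $X(T_i)$ at time $T_i$, with the same inputs, and put $X_0=X'$. The two laws agree outside $\mathcal W'$, so $X_{i-1}=X$ until the $i$-th passage begins. During that passage the inputs are constant. By \eqref{close} and the boundedness of the velocities, $\|X_{i-1}(T_i)-X_i(T_i)\|\le C\zeta$. Since $f_{\omega'}'\ge a/2$, Lemma \ref{l_err}(b) and a telescoping sum give, at every time outside the passages,
\begin{align*}
\|X(t)-X'(t)\|\le C\zeta\sum_{T_i\le t}e^{-c(t-T_i)}\le C\zeta.
\end{align*}
Choose $\zeta=c\eta$ so that this is at most $\eta/2$. Then \eqref{hide} applies at these times.

During a passage, Lemma \ref{l_err}(b) gives $\|X-X'\|\le C\rho$. The derivative of $N$ is bounded by a constant near $\mathcal W'$, so the two noise-free outputs differ by at most $C\rho\le\bar n$. Thus $f_\omega$ and $f_{\omega'}$ can produce the same record for all time, and $E_f(t)\ge3\rho/2$.
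\end{proof}

\subsection{Scales for the Laboratory Battery}
The parameters reported in \cite{ASHM} give $\nu\approx0.035$ and $2\mathcal{RT}/\mathcal F\approx47$ mV. The cycling current of 44 mA corresponds to $|u|\approx0.45\ {\rm min}^{-1}$, and the fitted linear law corresponds to $f(x)\approx9\cdot10^{-5}x\ {\rm min}^{-1}$. For laws of this size, both $U>\bar f$ and $\nu|u|>\bar f$ hold with a wide margin.

Without overpotentials, the Nernst equation would place the 1 V cut-off at $z\approx10^{-11}$. This figure should not be taken literally, since \cite{ASHM} reports a poorer fit near the ends of the range. For Theorem \ref{t_up}, the relevant quantity is the width of the band \eqref{comp} in which the comparator may trip. The constants above have not been optimised, the smallness required in Condition \ref{c_n} has not been checked for this prototype, and the protocol has not been tested experimentally.

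\section{Concluding Remarks}
For the two-state DRFB model under Conditions \ref{c_f}--\ref{c_n}, the least worst-case error in the crossover law is of order $\bar\varepsilon+\bar n\delta$. A cut-off comparator and a designed current attain it, and the rest of the voltage signal cannot improve its order. The choice of experiment does affect the order. For fixed $\bar n$ and $\bar\varepsilon=0$, lowering the cut-off reduces the optimal error in proportion to $\delta$. It reduces the error of constant-current sweeps at most by a power of $\ln(1/\delta)$, and the error of self-discharge stays bounded away from zero.

The bounds on duration match at the optimal accuracy when $\bar\varepsilon/\bar n$ is small. At a coarser accuracy $\rho\le c\bar n$ they differ by the factor $\ln(2+\rho/r_*)$, and this gap remains open. Laws that also depend on the reservoir state are not covered by the construction.

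\begin{thebibliography}{99}
\bibitem{ASHM} P. Ascencio, K. Smith, D. Howey and C. W. Monroe. A state observer design for simultaneous estimation of charge state and crossover in self-discharging disproportionation redox flow batteries. arXiv:1905.11396, 2019.

\bibitem{ASMH} P. Ascencio, K. Smith, C. W. Monroe and D. Howey. Adaptive observer for charge-state and crossover estimation in disproportionation redox flow batteries undergoing self-discharge. \emph{American Control Conference}, 2019. arXiv:1903.04073.

\bibitem{Yu} V. Yu, A. Headley and D. Chen. A constrained extended Kalman filter for state-of-charge estimation of a vanadium redox flow battery with crossover effects. \emph{Journal of Dynamic Systems, Measurement, and Control}, 136, 2014.

\bibitem{Clemente} A. Clemente, M. Montiel, F. Barreras, A. Lozano and R. Costa-Castell\'o. Vanadium redox flow battery state of charge estimation using a concentration model and a sliding mode observer. \emph{IEEE Access}, 9, 2021.

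\bibitem{Review} A. Clemente and R. Costa-Castell\'o. Redox flow batteries: a literature review oriented to automatic control. \emph{Energies}, 13:4514, 2020.

\bibitem{Dahn} A. J. Smith, J. C. Burns, S. Trussler and J. R. Dahn. Precision measurements of the coulombic efficiency of lithium-ion batteries and of electrode materials for lithium-ion batteries. \emph{Journal of The Electrochemical Society}, 157, 2010.

\bibitem{Goulet} M.-A. Goulet and M. J. Aziz. Flow battery molecular reactant stability determined by symmetric cell cycling methods. \emph{Journal of The Electrochemical Society}, 165, 2018.

\bibitem{Milanese} M. Milanese and C. Novara. Set membership identification of nonlinear systems. \emph{Automatica}, 40, 2004.

\bibitem{Wang} L. Y. Wang, J.-F. Zhang and G. G. Yin. System identification using binary sensors. \emph{IEEE Transactions on Automatic Control}, 48, 2003.

\bibitem{Dahleh} M. A. Dahleh, T. V. Theodosopoulos and J. N. Tsitsiklis. The sample complexity of worst-case identification of FIR linear systems. \emph{Systems \& Control Letters}, 20, 1993.

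\bibitem{Arimoto} S. Arimoto, S. Kawamura and F. Miyazaki. Bettering operation of robots by learning. \emph{Journal of Robotic Systems}, 1, 1984.

\bibitem{Bruckstein} A. M. Bruckstein and T. Kailath. Inverse scattering for discrete transmission-line models. \emph{SIAM Review}, 29, 1987.

\bibitem{KT} A. N. Kolmogorov and V. M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk}, 14, 1959.

\bibitem{Mandache} N. Mandache. Exponential instability in an inverse problem for the Schr\"odinger equation. \emph{Inverse Problems}, 17, 2001.
\end{thebibliography}

\end{document}
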